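\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{xspace}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmicx,algpseudocode}

\newcommand{\pdg}{\textsc{PD\textsuperscript{2}Greedy}\xspace}
\newcommand{\pg}{\textsc{PGreedy}\xspace}
\newcommand{\alg}{\textsc{ChecksumGreedy}\xspace}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\chk}{\operatorname{chk}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Differentiable Submodular Maximization\\ with Concave Log-Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning a submodular function by maximizing the likelihood that a randomized maximization algorithm assigns to observed sets. We ask which approximation ratios remain possible if the log-likelihood has to be concave in the set function, so that linear models can be trained by convex optimization. For unconstrained maximization we give three asymptotically tight answers. Within the differentiable double greedy algorithm of Tschiatschek, Sahin and Krause, concavity limits every link function to the ratio $\tfrac13$. Among efficient algorithms that treat all items symmetrically, the limit is $\tfrac14$, the ratio of a random set. In general, however, concavity costs nothing asymptotically. We give an algorithm with $4n$ function evaluations and ratio $\tfrac12-o(1)$ whose exact likelihood is that of a logistic regression. It decides many items at once, using random rectangles of a grid on which every non-negative submodular function is nearly modular on average. This makes its random seed short enough to be stored in a checksum of the output.
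\end{abstract}

\section{Introduction}

Recommendation and summarization systems predict sets, and they are often trained on examples of good sets. A common model is a submodular function that is maximized approximately at test time. Tschiatschek, Sahin and Krause~\cite{tsk} proposed to train such a model through the maximization algorithm itself. A randomized algorithm, run on a set function $h$, returns each set $S$ with some probability $P_h(S)$, and one fits $h$ by maximizing the sum of $\log P_h(S)$ over the training sets.

Their unconstrained algorithm, \pdg, comes in two variants. The softplus variant attains the ratio $\tfrac12$, which is optimal for polynomially many function evaluations~\cite{fmv}. The sigmoid variant attains only $\tfrac13$, but it has an advantage in learning: its log-likelihood is a sum of log-sigmoids of linear functions of $h$, and is therefore concave. For any linear model $h_\theta=\sum_i\theta_i h_i$, e.g.\ a mixture of submodular components, training is then a convex problem. The Gibbs distribution $P_h(S)\propto \exp(h(S)/t)$ also has a concave log-likelihood and even has ratio $1$, but in general it can be neither sampled nor normalized efficiently.

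This raises the question of \emph{how much accuracy an efficient algorithm must give up for a concave log-likelihood}. To our knowledge the question has not been studied, and $\tfrac13$ is the best ratio previously available. Randomizing over several concave algorithms does not resolve it, because the likelihood then becomes a sum over unobserved choices and concavity is lost.

Our main contributions are:
\begin{enumerate}
\itemsep0em
\item We show that no link function gives \pdg both a concave log-likelihood and a ratio above $\tfrac13$ (Theorem~\ref{thm:link}).
\item We overcome this barrier with a new algorithm that has a concave, exactly computable log-likelihood and the asymptotically optimal ratio $\tfrac12-o(1)$ (Theorem~\ref{thm:main}). This is our main result.
\item We show that dependence on an ordering of the items is unavoidable. Without it, efficient concave algorithms have ratio at most $\tfrac14+o(1)$, and no constant ratio under a cardinality constraint (Theorem~\ref{thm:sym}).
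\end{enumerate}

\section{Notation \& Problem Setting}

\noindent{\bfseries Notation.}
The ground set is $\V=\{e_1,\dots,e_n\}$. We abbreviate $S\cup\{e\}$ and $S\setminus\{e\}$ by $S+e$ and $S-e$. The letter $h$ denotes an arbitrary set function, viewed as a vector in $\R^{2^\V}$. The letter $f$ denotes a non-negative submodular function, i.e.\ $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B$, and $f^*=\max_S f(S)$. We write $\sigma(x)=1/(1+\exp(-x))$, $x^-=\max\{0,-x\}$ and $a(A)=\sum_{e\in A}a_e$.

\medskip\noindent{\bfseries Problem setting.}
A \emph{maximizer} is a randomized algorithm that may evaluate a given set function $h$ and that returns a subset of $\V$. Its output distribution is $P_h$. It \emph{uses $q$ queries} if it never evaluates $h$ on more than $q$ sets. We study three properties.
\begin{itemize}
\itemsep0em
\item It has \emph{ratio} $\alpha$ if $\E_{S\sim P_f}f(S)\ge\alpha f^*-c$ for all non-negative submodular $f$. The constant $c$ accounts for smoothing, as in~\cite{tsk}. It may depend on $n$ and on a temperature, but not on $f$.
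\item It is \emph{concave} if, for every $S$, the map $h\mapsto P_h(S)$ is continuous and log-concave on $\R^{2^\V}$.
\item It is \emph{order-free} if $P_{h\circ\pi}(S)=P_h(\pi(S))$ for every permutation $\pi$ of $\V$.
\end{itemize}
We compare our results with two facts from~\cite{fmv}. A uniformly random set has ratio $\tfrac14$, and for every fixed $\eta>0$ the ratio $\tfrac12+\eta$ requires exponentially many queries. The constant $c$ does not affect the second fact, since $f$ can be scaled up.

\section{Concave Unconstrained Maximization}

The algorithm \pdg~\cite{tsk}, which builds on double greedy~\cite{bfns}, maintains sets $X\subseteq Y$, initially $\emptyset$ and $\V$. For $e=e_1,\dots,e_n$ it computes $a=h(X+e)-h(X)$ and $b=h(Y-e)-h(Y)$. It adds $e$ to $X$ with probability $g(a,b)$ and otherwise removes $e$ from $Y$. The sigmoid link $g(a,b)=\sigma((a-b)/t)$ gives a concave maximizer with ratio $\tfrac13$~\cite[Theorem~2]{tsk}. No other link does better.

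\begin{theorem}\label{thm:link}
Let $n\ge4$ and $g\colon\R^2\to[0,1]$. If \pdg with link $g$ is concave, then its ratio is at most $\tfrac13$.
\end{theorem}

To go further, we start from the rule of the randomized double greedy algorithm, which for $a,b>0$ accepts with probability $a/(a+b)$. Equivalently, it draws a uniform threshold $\lambda\in[0,1]$ and accepts if $(1-\lambda)a-\lambda b>0$. For known $\lambda$ this test is linear in $h$. We would thus obtain a concave maximizer if the thresholds could be read off the output. The output has only $n$ bits, however, and these are needed for the decisions. We therefore let whole blocks of items share one threshold, and choose the blocks so that $o(n)$ bits describe all blocks and thresholds. These bits are then stored in a checksum.

For sufficiently large $n$, we use the parameters
\begin{equation}\label{eq:params}
m=\lceil\sqrt n\rceil,\qquad s=\lfloor n^{1/8}\rfloor,\qquad
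\epsilon=\Big\lfloor\frac{\ln s}{4\ln\ln n}\Big\rfloor^{-1},\qquad
M=\lceil\ln n\rceil,\qquad w=\lfloor n/M\rfloor .
\end{equation}

\noindent{\bfseries Random rectangles.}
Place the items in distinct cells of an $m\times m$ grid. A \emph{random side length} $I\in\{1,\dots,s\}$ has the distribution given by
\begin{equation}\label{eq:side}
\Pr[I=i\mid I\ge i]=\frac{1-\epsilon}{i}\qquad(1\le i<s).
\end{equation}
To draw a \emph{random rectangle} $R$, draw independent side lengths $I$ and $I'$. Then take the product of a uniformly random set of $I$ rows with a uniformly random set of $I'$ columns.

\medskip\noindent{\bfseries Checksum.}
Fix disjoint ordered groups $W_1,\dots,W_M\subseteq\V$ of $w$ items each. View $S\cap W_l$ as a string in $\{0,1\}^w$, and let $\chk(S)$ be the bitwise XOR of these $M$ strings. Whatever $S$ contains outside one group, there is exactly one way to fill that group so that the checksum takes a prescribed value.

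\medskip\noindent{\bfseries Schedule.}
The \emph{seed} of a string $c\in\{0,1\}^w$ is $(c_1\oplus c_2,\dots,c_1\oplus c_w)$. Note that $c$ and its complement have the same seed. The \emph{schedule} of $c$ is generated as follows, with the seed as the source of random bits. First draw $J\in\{1,\dots,M\}$ uniformly and reserve the group $W_J$. Then repeat the following \emph{round} until every item outside $W_J$ belongs to a block:
\begin{quote}
Draw a random rectangle $R$ and a uniform $\lambda\in\{0,\tfrac1{n^2},\dots,\tfrac{n^2-1}{n^2}\}$. The next block $C$ consists of the items of $R$ that lie neither in $W_J$ nor in an earlier block. Its threshold is $\lambda$.
\end{quote}
Uniform choices are made by rejection sampling, and the coins in~\eqref{eq:side} by comparing binary expansions. If the seed runs out, we use a default schedule with $J=1$, singleton blocks and thresholds $\tfrac12$. The schedule does not depend on $h$.

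\begin{algorithm}[t]
\caption{\alg: Double greedy with a concave log-likelihood}\label{alg:main}
\begin{algorithmic}
\Require Set function $h\colon2^\V\to\R$, temperature $t>0$
\State Draw $c\in\{0,1\}^w$ uniformly and compute its schedule
\State $X\gets\emptyset$, \ $Y\gets\V$
\For{each non-empty block $C$ of the schedule, with threshold $\lambda$}
  \State $\forall e\in C\colon\ a_e\gets h(X\cup C)-h((X\cup C)-e)$
  \State $\forall e\in C\colon\ b_e\gets h(Y\setminus C)-h((Y\setminus C)+e)$
  \State Form $T\subseteq C$ by including each $e$ independently with probability $\sigma\big(((1-\lambda)a_e-\lambda b_e)/t\big)$
  \State $X\gets X\cup T$, \ $Y\gets Y\setminus(C\setminus T)$
\EndFor
\State \Return the unique $S$ with $X\subseteq S\subseteq Y$ and $\chk(S)=c$ \Comment{here $Y\setminus X=W_J$}
\end{algorithmic}
\end{algorithm}

\medskip\noindent{\bfseries The likelihood.}
Our algorithm \alg is given in Algorithm~\ref{alg:main}. Every set $S$ arises from exactly one string $c$ and one sequence of decisions. Indeed, we must have $c=\chk(S)$, which fixes the schedule, and in each block we must have $T=S\cap C$. These choices do produce $S$. Along this run the sets $X$, $Y$, $C$ and the thresholds depend only on $S$, so $\ell_{S,e}(h)=(1-\lambda)a_e-\lambda b_e$ is a linear function of $h$. With $y_e=1$ for $e\in S$ and $y_e=-1$ otherwise,
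\begin{equation}\label{eq:ll}
\ln P_h(S)=-w\ln2+\sum_{e\notin W_J}\ln\sigma\big(y_e\,\ell_{S,e}(h)/t\big).
\end{equation}

\begin{theorem}\label{thm:main}
For all sufficiently large $n$ and all $t>0$, the log-likelihood of \alg is finite, smooth and concave in $h$ for every $S\subseteq\V$. Running the algorithm and evaluating its likelihood each take polynomial time and at most $4n$ queries. For every non-negative submodular $f$,
\[
\E_{S\sim P_f}f(S)\ \ge\ \Big(\frac12-O\Big(\frac{\log\log n}{\log n}\Big)\Big)f^*-5nt,
\]
where the implied constant is absolute.
\end{theorem}

Theorems~\ref{thm:link} and~\ref{thm:main} are proved in Appendices~\ref{app:link} and~\ref{app:main}. The main difficulty in Theorem~\ref{thm:main} is that a shared threshold correlates the decisions in a block. This is harmless if $f$ is nearly modular on the block, but the blocks must also be cheap to describe. Rectangles meet both requirements. An $i\times j$ rectangle has $ij$ cells and a description of $O((i+j)\log n)$ bits. Moreover, when it is filled cell by cell, each cell completes a smaller rectangle. Its value is therefore at most a sum of gains of \emph{last} cells of rectangles. The distribution~\eqref{eq:side} is chosen so that these smaller rectangles have almost the same law as the full rectangle seen from one of its cells. Hence, on average, a cell gains almost as much when it is added last as it does in its actual position.

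\medskip\noindent{\bfseries Learning with \alg.}
For a linear model $h_\theta=\sum_i\theta_ih_i$, equation~\eqref{eq:ll} is the objective of a logistic regression. Each training set $S$ contributes $n-w$ examples, with labels $y_e$ and feature vectors $(\ell_{S,e}(h_i)/t)_i$. The features are computed once, before training. If the $h_i$ are non-negative and submodular, the convex constraint $\theta\ge0$ preserves both properties. No partition function or sum over latent choices has to be approximated.

\section{Order-Free Maximization}

Both \pdg and \alg depend on how the items are enumerated. For \pdg this was already noted in~\cite{tsk}. The next theorem shows that this dependence cannot be removed from an efficient concave maximizer without losing essentially all of its advantage over a random set.

\begin{theorem}\label{thm:sym}
Consider a concave, order-free maximizer that uses $q\ge1$ queries.
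\begin{enumerate}
\itemsep0em
\item[(a)] For even $n$, its ratio is at most $\dfrac14+\dfrac{3}{2\sqrt n}+\dfrac{5\log_2q}{n}$.
\item[(b)] Suppose that it always returns $k$ items, where $1\le k\le n/4$. Then its ratio for maximizing monotone submodular functions over sets of size $k$ is at most $\dfrac kn+\dfrac{2\log_2q}{k}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sym}. Concavity forces $P_h(S)$ to depend on a fixed list of at most $q$ values of $h$, even if the algorithm is adaptive. Symmetry forces the sets on this list to be close to $\emptyset$, $\V$, $S$ or $\V\setminus S$. Since probabilities sum to one, such local information cannot move probability mass far.

\medskip\noindent{\bfseries Consequences.}
Any two of efficiency, concavity and order-freeness are compatible with a ratio of at least $\tfrac12-o(1)$. The three examples are \alg, randomized double greedy in a random order, and the Gibbs distribution. All three properties together allow only $\tfrac14+o(1)$, even with $2^{o(n)}$ queries, and a uniformly random set attains $\tfrac14$.

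Part (b) bears on the softmax greedy algorithm \pg of~\cite{tsk}. It is order-free and has ratio $1-1/e$~\cite{sakaue}, but its likelihood is a sum over $k!$ orderings. When $\log n\ll k\ll n$, no order-free algorithm with polynomially many queries and a constant ratio can replace this sum by a log-concave expression.

\section{Related Work}

The closest work is~\cite{tsk}, which introduced the likelihoods of \pdg and \pg. Sakaue~\cite{sakaue} gives guarantees and gradient estimators for smoothed greedy algorithms. Ou et al.~\cite{ou} replace the likelihood of \pg by a permutation invariant energy-based model, which they train with approximate inference. Neither work studies which ratios are compatible with concavity.

Our analysis uses the potential and the hybrid optimum of Buchbinder et al.~\cite{bfns}. Updating many items at once is also central to parallel versions of double greedy~\cite{env,cfk}. Buchbinder and Feldman~\cite{bf} obtain the ratio $\tfrac12$ deterministically, by maintaining many states and solving linear programs. Saving randomness is not enough for our purpose, since the output must also reveal every linear test that was made. Huang and Borodin~\cite{hb} bound the ratios of deterministic double greedy algorithms. Directed cuts, which we use for Theorem~\ref{thm:link}, are the standard hard instances in~\cite{bfns,hb}.

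Storing a message in parity checks is the idea of syndrome coding in steganography~\cite{wet}. The orbit count in the proof of Theorem~\ref{thm:sym} is in the spirit of the lower bounds of Yannakakis~\cite{yann} for symmetric linear programs.

\section{Conclusions}

We determined, up to vanishing terms, the price of a concave log-likelihood in unconstrained submodular maximization. The best ratio is $\tfrac14$ for efficient order-free algorithms, $\tfrac13$ for \pdg, and $\tfrac12$ for efficient algorithms in general.

The guarantee of Theorem~\ref{thm:main} is asymptotic. With our constants it exceeds $\tfrac13$ only for ground sets far beyond practical sizes, and we have not tested the algorithm on data. We do not know whether exactly $\tfrac12$ is attainable, or whether Theorem~\ref{thm:sym} remains true if concavity is required only on the cone of submodular functions. Under cardinality constraints we have treated only order-free algorithms.

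\appendix

\section{Proof of the Bound for Link Functions (Theorem~\ref{thm:link})}\label{app:link}

\begin{proof}
We first show that $g$ and $1-g$ are log-concave. Let $h$ depend only on $e_1$ and $e_2$, with values $-a,0,b,0$ on $\emptyset,\{e_1\},\{e_2\},\{e_1,e_2\}$. The gains of $e_1$ are $(a,b)$, and once $e_1$ is accepted all later gains vanish. For a suitable $S\ni e_1$, the probability $P_h(S)$ is thus a positive constant times $g(a,b)$. Since $h$ is linear in $(a,b)$, the function $g$ is log-concave. The values $0,a,0,-b$ give the same for $1-g$.

A bounded log-concave function of one variable is eventually monotone. Hence the limit
\[
\varphi(u)=\lim_{r\to\infty}g(rv_u),\qquad v_u=(u,1-u),
\]
exists for all $u\in\R$. Let $u$ lie strictly between $u_0$ and $u_1$, in either order, so that $v_u=\alpha_0v_{u_0}+\alpha_1v_{u_1}$ with $\alpha_0,\alpha_1>0$. For $\eta\in(0,1)$, log-concavity gives
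\[
g(rv_u)\ge g\Big(\frac{r\alpha_0}{1-\eta}v_{u_0}\Big)^{1-\eta}\,g\Big(\frac{r\alpha_1}{\eta}v_{u_1}\Big)^{\eta}.
\]
Let $r\to\infty$ and then $\eta\to0$, and argue in the same way for $1-g$. We obtain
\begin{equation}\label{eq:between}
\varphi(u_1)>0\ \Rightarrow\ \varphi(u)\ge\varphi(u_0),\qquad\qquad
\varphi(u_1)<1\ \Rightarrow\ \varphi(u)\le\varphi(u_0).
\end{equation}
If $0<\varphi(u_1)<1$, then $\varphi$ is constant on each of the two open half-lines ending at $u_1$. If there are two such points, $\varphi$ is therefore constant. Otherwise $\varphi$ takes values in $\{0,1\}$ at all but at most one point, and by~\eqref{eq:between} the sets $\{\varphi=0\}$ and $\{\varphi=1\}$ are intervals. One of the four cases below thus applies.

In each case we take a directed cut function $f$, which is non-negative and submodular, and run the algorithm on $rf$ with $r\to\infty$. The additive constant in the definition of the ratio then disappears. An item whose gains under $f$ satisfy $a+b>0$ is accepted with limiting probability $\varphi(a/(a+b))$. In Cases 2--4 the graph is the path $e_3\to e_2\to e_1\to e_4$ with weights $\alpha,1,\beta$. There the gains of $e_1$ are $(\beta,1)$.
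\begin{itemize}
\item {\bfseries Case 1. $\varphi\equiv p$.} Take the edges $e_1\to e_2$ of weight $1$ and $e_2\to e_3$ of weight $\eta>0$. The gains of $e_1$ are $(1,0)$. If $e_1$ is accepted, the gains of $e_2$ are $(\eta-1,1)$. The first edge is cut with limiting probability $p(1-p)$, so the ratio is at most $\tfrac14+\eta$ for every $\eta>0$.
\item {\bfseries Case 2. $\varphi=0$ on some interval $(1-\eta,1)$.} Let $\alpha=0$ and let $\beta$ be large. Then $e_1$ is rejected and the value is at most $1$, while $f^*\ge\beta$.
\item {\bfseries Case 3. $\varphi=1$ on some interval $(0,\eta)$.} Let $\alpha=0$ and let $\beta>0$ be small. Then $e_1$ is accepted and the value is at most $\beta$, while $f^*\ge1$.
\item {\bfseries Case 4. $\varphi=0$ below and $\varphi=1$ above some $\lambda\in(0,1)$.} Let $\beta$ be slightly smaller than $\lambda/(1-\lambda)$ and $\alpha$ slightly smaller than $1/\lambda$. Then $e_1$ is rejected. The gains of $e_2$ are $(1,\alpha-1)$, so $e_2$ is accepted. The output has value $1$. On the other hand, $f(\{e_1,e_3\})=\alpha+\beta$ is arbitrarily close to $\frac1\lambda+\frac1{1-\lambda}-1\ge3$. \qedhere
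\end{itemize}
\end{proof}

\section{Proof of the Guarantee for \alg (Theorem~\ref{thm:main})}\label{app:main}

We take $n$ so large that the parameters in~\eqref{eq:params} satisfy $\epsilon\le\frac1{20}$, $2\le s\le m/2$ and $32s^3\le\epsilon m$. The first lemma is the near-modularity of random rectangles.

\begin{lemma}\label{lem:rect}
Let $D$ be a non-negative submodular function on the cells of the grid, with $D(\emptyset)=0$. Then a random rectangle $R$ satisfies
\[
\E\sum_{e\in R}\big(D(R)-D(R-e)\big)\ \ge\ (1-3\epsilon)\,\E D(R).
\]
\end{lemma}

\begin{proof}
Order the rows and the columns uniformly at random. For $1\le i,j\le m$, let $R_{ij}$ be the product of the first $i$ rows with the first $j$ columns. Let $\gamma(i,j)$ be the expectation of $D(R_{ij})-D(R_{ij}-e)$, where $e$ is the cell in a given position of $R_{ij}$. By symmetry the position does not matter. Using position $(1,1)$, submodularity shows that $\gamma$ is non-increasing in both arguments. Also $\gamma(1,1)=\E D(R_{11})\ge0$.

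Add the cells of $R_{i'j'}$ in lexicographic order. When the cell in position $(i,j)$ is added, the rest of $R_{ij}$ is already present. By submodularity,
\begin{equation}\label{eq:lex}
\E D(R_{i'j'})\le\sum_{i\le i'}\sum_{j\le j'}\gamma(i,j).
\end{equation}
For the whole grid this gives $0\le2sm\,\gamma(1,1)+(m-s)^2\gamma(s,s)$. Hence
\begin{equation}\label{eq:neg}
\gamma(i,j)\ge\gamma(s,s)\ge-\frac{8s}{m}\gamma(1,1)\qquad\text{for all }i,j\le s.
\end{equation}

Let $\mu(i)=\Pr[I=i]$ and $G(i)=\Pr[I\ge i]$. Averaging~\eqref{eq:lex} over the side lengths gives
\[
\E D(R)\le\sum_{i,j\le s}G(i)G(j)\gamma(i,j).
\]
The left-hand side in the lemma equals $\sum_{i,j\le s}i\mu(i)\,j\mu(j)\,\gamma(i,j)$. By~\eqref{eq:side} we have $i\mu(i)=(1-\epsilon)G(i)$ for $i<s$, and $s\mu(s)=sG(s)$. The numbers $i\mu(i)\,j\mu(j)-(1-\epsilon)^2G(i)G(j)$ are therefore non-negative, and their sum is at most $(\E I)^2\le s^2$. Together with~\eqref{eq:neg}, this shows that the left-hand side is at least
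\[
(1-\epsilon)^2\,\E D(R)-\frac{8s^3}{m}\gamma(1,1).
\]
Finally, $D\ge0$ implies $\E D(R)\ge\mu(1)^2\gamma(1,1)\ge\gamma(1,1)/4$. The subtracted term is thus at most $\epsilon\,\E D(R)$.
\end{proof}

The second lemma concerns a single item. It extends the inequality behind randomized double greedy~\cite{bfns} to the case $a+b<0$, which can occur in a block, and it bounds the effect of smoothing.

\begin{lemma}\label{lem:item}
Let $a,b\in\R$, $\Lambda=\max\{|a|,|b|\}$ and $z(\lambda)=(1-\lambda)a-\lambda b$. Let $p$ be the measure of $\{\lambda\in[0,1]:z(\lambda)>0\}$, and put $u=pa+(1-p)b$. Then
\[
u\ge\tfrac12(a+b)\qquad\text{and}\qquad u-2\max\{(1-p)a,\ pb\}\ge-\tfrac12(a+b)^-.
\]
Moreover, the average $\hat p$ of $\sigma(z(\lambda)/t)$ over $\lambda\in\{0,\frac1{n^2},\dots,\frac{n^2-1}{n^2}\}$ satisfies $\Lambda|\hat p-p|\le3t+\Lambda/n^2$.
\end{lemma}

\begin{proof}
We may assume $\Lambda>0$. For the first two inequalities there are three cases.
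\begin{itemize}
\itemsep0em
\item {\bfseries Case 1. $a,b\ge0$.} Here $p=\frac a{a+b}$, $u=\frac{a^2+b^2}{a+b}$, and the maximum equals $\frac{ab}{a+b}$. Both claims follow from $a^2+b^2\ge2ab$.
\item {\bfseries Case 2. Exactly one of $a,b$ is negative.} Here $p\in\{0,1\}$, $u=\max\{a,b\}\ge0$, and the maximum in the lemma equals $0$.
\item {\bfseries Case 3. $a,b<0$.} Here $p=\frac b{a+b}$, $u=\frac{2ab}{a+b}\ge\frac12(a+b)$, and the maximum is negative.
\end{itemize}
The function $\lambda\mapsto\sigma(z(\lambda)/t)$ is monotone with values in $[0,1]$, so $\hat p$ is within $1/n^2$ of its integral over $[0,1]$. Next, the set $\{\lambda\in[0,1]:|z(\lambda)|\le y\}$ has measure at most $3y/\Lambda$. This is trivial for $y\ge\Lambda/3$. For smaller $y$ the set is empty unless the slope of $z$ is at least $2\Lambda/3$ in absolute value, because $|z|=\Lambda$ at an endpoint. Since $|\sigma(x)-\mathbf 1_{x>0}|\le\exp(-|x|)$, the integral differs from $p$ by at most
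\[
\int_0^1\exp(-|z(\lambda)|/t)\,d\lambda\le\int_0^\infty\frac{3y}{\Lambda}\cdot\frac{\exp(-y/t)}{t}\,dy=\frac{3t}{\Lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Finiteness, smoothness and concavity follow from~\eqref{eq:ll}. A non-empty block $C$ needs at most $2|C|+2\le4|C|$ queries. Every round consumes at least one bit of the seed, so the running time is polynomial. It remains to prove the approximation guarantee.

Fix an optimal set $O$. We first analyze an \emph{ideal run}, in which the seed is extended by infinitely many independent fair bits and never runs out. In this run $J$ is uniform, and the pair $(R,\lambda)$ of each round is independent of $J$, of the earlier rounds and of the earlier decisions. Step 5 returns to the actual algorithm.

\medskip\noindent{\bfseries Step 1. One block.}
Let $(X,Y)$ be the state before a block $C$, which may be empty. Define
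\[
\rho_X=f(X\cup C)-f(X)-a(C),\qquad\rho_Y=f(Y\setminus C)-f(Y)-b(C),\qquad\rho=\rho_X+\rho_Y .
\]
If the items of $C$ are added to $X$ in any order, submodularity shows that each item $e$ gains at least $a_e$. If they are removed from $Y$ in any order, each gains at least $b_e$. The excesses sum to $\rho_X$ and $\rho_Y$, respectively. Hence, for all $A\subseteq C$,
\begin{equation}\label{eq:sandwich}
a(A)\le f(X\cup A)-f(X)\le a(A)+\rho_X,\qquad
b(A)\le f(Y\setminus A)-f(Y)\le b(A)+\rho_Y .
\end{equation}
For the accepted set $T\subseteq C$, define the \emph{gain} and the \emph{loss} of the block by
\[
\Gamma=a(T)+b(C\setminus T),\qquad L=a\big((O\cap C)\setminus T\big)+b(T\setminus O)+\rho .
\]
By~\eqref{eq:sandwich}, the block increases $f(X)+f(Y)$ by at least $\Gamma$.

Now let $H$ be any set with $X\subseteq H\subseteq Y$ and $H\cap C=O\cap C$, and let $H'=(H\setminus C)\cup T$. By submodularity,
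\begin{align*}
f(H)-f(H\cap H')&\le f\big(X\cup((O\cap C)\setminus T)\big)-f(X),\\
f(H\cap H')-f(H')&\le f\big(Y\setminus(T\setminus O)\big)-f(Y).
\end{align*}
Adding these inequalities and using~\eqref{eq:sandwich} gives
\begin{equation}\label{eq:hybrid}
f(H)-f(H')\le L.
\end{equation}

\noindent{\bfseries Step 2. One round in expectation.}
Condition on $J$ and on all earlier rounds and decisions. Let $U=Y\setminus(X\cup W_J)$, so that $C=R\cap U$. For a set $A$ of cells, put
\[
D(A)=f\big(X\cup(A\cap U)\big)+f\big(Y\setminus(A\cap U)\big)-f(X)-f(Y).
\]
This function is submodular and $D(\emptyset)=0$. It is non-negative, because the first two arguments of $f$ have intersection $X$ and union $Y$. We have $D(R)=a(C)+b(C)+\rho$. The difference $D(R)-D(R-e)$ equals $a_e+b_e$ for $e\in C$, and it is $0$ for the other cells of $R$. Lemma~\ref{lem:rect} therefore gives
\begin{equation}\label{eq:rho}
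\E\rho\le3\epsilon\,\E D(R)\le4\epsilon\,\E[a(C)+b(C)].
\end{equation}
For $A=\{e\in C:a_e+b_e<0\}$, inequality~\eqref{eq:sandwich} gives $0\le D(A)\le a(A)+b(A)+\rho$. That is,
\begin{equation}\label{eq:negpart}
\sum_{e\in C}(a_e+b_e)^-\le\rho .
\end{equation}

Given $R$, the numbers $a_e$, $b_e$ and $\rho$ are fixed, and $\Gamma$ and $L$ are affine in the indicator vector of $T$. Their conditional expectations thus depend only on the marginal acceptance probabilities, which are the numbers $\hat p_e$ of Lemma~\ref{lem:item}. Let $\Gamma^\circ$ and $L^\circ$ be these conditional expectations with every $\hat p_e$ replaced by $p_e$. Lemma~\ref{lem:item} and~\eqref{eq:negpart} yield
\[
\Gamma^\circ\ge\tfrac12\big(a(C)+b(C)\big),\qquad\Gamma^\circ-2L^\circ\ge-\tfrac12\rho-2\rho .
\]
By~\eqref{eq:rho} we have $\tfrac52\E\rho\le20\epsilon\,\E\Gamma^\circ$, and hence $\E[(1+20\epsilon)\Gamma^\circ-2L^\circ]\ge0$.

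The coefficient of $p_e$ in $(1+20\epsilon)\Gamma^\circ-2L^\circ$ has absolute value at most $6\max\{|a_e|,|b_e|\}$. Also $|a_e|,|b_e|\le f^*$, because $0\le f\le f^*$. With $\tau=3t+f^*/n^2$, the last part of Lemma~\ref{lem:item} gives
\begin{equation}\label{eq:round}
\E\big[(1+20\epsilon)\Gamma-2L+6\tau|C|\big]\ge0 .
\end{equation}

\noindent{\bfseries Step 3. Summing over rounds.}
From now on $X$ and $Y=X\cup W_J$ denote the final sets. At most $n$ rounds have a non-empty block, their terms are bounded, and all other rounds contribute zero. We may therefore sum~\eqref{eq:round} over the rounds. Since $f(\emptyset),f(\V)\ge0$, the gains sum to at most $f(X)+f(Y)$. Thus
\begin{equation}\label{eq:sum}
2\,\E\sum L\le(1+20\epsilon)\,\E[f(X)+f(Y)]+6n\tau .
\end{equation}

\noindent{\bfseries Step 4. The reserved group.}
Write the output as $S=X\cup Z$ with $Z\subseteq W_J$. The bit $c_1$ is independent of the seed, and hence of $J$ and $X$. Flipping it while keeping the seed complements $c$, which replaces $Z$ by $W_J\setminus Z$. By submodularity, $f(X\cup Z)+f(X\cup(W_J\setminus Z))\ge f(X)+f(Y)$. Therefore
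\begin{equation}\label{eq:flip}
\E[f(X)+f(Y)]\le2\,\E f(S).
\end{equation}

Let $O'=(O\setminus W_J)\cup Z$. Start from $O'$ and replace, block by block, its intersection with $C$ by the accepted set $T$. This turns $O'$ into $S$. Inequality~\eqref{eq:hybrid} applies to each step of each realization, although $Z$ depends on the whole run. Hence $f(O')-f(S)\le\sum L$. Combining this with~\eqref{eq:sum} and~\eqref{eq:flip} gives
\begin{equation}\label{eq:almost}
\E f(O')\le(2+20\epsilon)\,\E f(S)+3n\tau .
\end{equation}

To bound $\E f(O')$ from below, let $O_l$ minimize $f$ among the sets that agree with $O$ outside $W_l$. Put $A_l=O\setminus O_l$ and $B_l=O_l\setminus O$. Submodularity, applied to $O_l$ and $O$, gives
\[
f(O_l)-f(O)\ge\big[f(O\cup B_l)-f(O)\big]+\big[f(O\setminus A_l)-f(O)\big].
\]
The groups are disjoint. By submodularity, the first brackets therefore sum over $l$ to at least $f(O\cup\bigcup_lB_l)-f(O)\ge-f^*$. Likewise, the second brackets sum to at least $f(O\setminus\bigcup_lA_l)-f(O)\ge-f^*$. Since $J$ is uniform, $\E f(O')\ge\E f(O_J)\ge(1-2/M)f^*$. Substituting in~\eqref{eq:almost}, the ideal run satisfies
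\begin{equation}\label{eq:ideal}
\E f(S)\ge\frac{(1-2/M-3/n)f^*-9nt}{2+20\epsilon}\ge\Big(\frac12-5\epsilon-\frac1M-\frac2n\Big)f^*-5nt .
\end{equation}

\noindent{\bfseries Step 5. The seed is long enough.}
By~\eqref{eq:side}, $\Pr[I\ge i]=\prod_{l<i}\frac{l-1+\epsilon}{l}$ for $i\le s$. Summing over $i$, an induction on $s$ shows that the mean side length is
\[
K=\E I=\prod_{l=1}^{s-1}\Big(1+\frac\epsilon l\Big)\ge\prod_{l=1}^{s-1}\Big(1+\frac1l\Big)^\epsilon=s^\epsilon\ge(\ln n)^4 .
\]
A biased coin costs at most two fair bits in expectation, and a uniform choice of a group, row, column or threshold costs $O(\log n)$. A round thus costs $O(K\log n)$ bits in expectation.

Each item lies in the rectangle of a round with probability $K^2/m^2$. The probability that more than $r$ rounds are needed is at most $n\exp(-rK^2/m^2)$, so the expected number of rounds is $O(n\log n/K^2)$. By Wald's identity, the ideal run reads $O(n\log^2n/K)=O(n/\log^2n)$ bits in expectation. The seed has $w-1=\Theta(n/\log n)$ bits, so by Markov's inequality it runs out with probability $O(1/\log n)$.

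If the seed does not run out, the actual run coincides with the ideal one. As $0\le f\le f^*$, their expected values differ by $O(f^*/\log n)$. The theorem follows from~\eqref{eq:ideal} and $\epsilon=O(\log\log n/\log n)$.
\end{proof}

\section{Proof of the Bounds for Order-Free Maximizers (Theorem~\ref{thm:sym})}\label{app:sym}

Let $d=\lfloor\log_2q\rfloor$. Call a set $T$ \emph{extreme} if $|T|\le d$ or $|T|\ge n-d$. Let $\Q_S$ be the family of those $T$ for which changing the single value $h(T)$ changes $P_h(S)$ for some $h$. By changing one value at a time, we see that $P_h(S)$ is determined by the restriction of $h$ to $\Q_S$.

\begin{lemma}\label{lem:local}
For a concave maximizer that uses $q$ queries, $|\Q_S|\le q$ for every $S$. If the maximizer is also order-free, every $T\in\Q_S$ is extreme or within Hamming distance $d$ of $S$ or of $\V\setminus S$.
\end{lemma}

\begin{proof}
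If $P_h(S)=0$ for all $h$, then $\Q_S$ is empty. Otherwise choose $h_0$ with $P_{h_0}(S)>0$. There are finitely many families of sets. So there is a family $\Q$ with $|\Q|\le q$ such that, with some probability $\kappa>0$, the run on $h_0$ queries exactly $\Q$ and returns $S$. Let $v$ be any set function that vanishes on $\Q$. The same runs occur on $h_0+v/\eta$, so $P_{h_0+v/\eta}(S)\ge\kappa$ for all $\eta\in(0,1)$. For every $h$, log-concavity gives
\[
P_{(1-\eta)h+\eta h_0+v}(S)\ge P_h(S)^{1-\eta}\kappa^\eta .
\]
Letting $\eta\to0$ and using continuity, we get $P_{h+v}(S)\ge P_h(S)$. Applying this to $h+v$ and $-v$ gives equality. Thus $\Q_S\subseteq\Q$.

If the maximizer is order-free, $\Q_S$ is invariant under all permutations that map $S$ to itself. It then contains the whole orbit of each of its members $T$, so
\[
\binom{|S|}{|T\cap S|}\binom{n-|S|}{|T\setminus S|}\le q .
\]
Since $\binom ij\ge2^{\min\{j,i-j\}}$, we can change at most $d$ items of $T$ so that it becomes empty or full on $S$, and empty or full on $\V\setminus S$. The result is one of $\emptyset$, $\V$, $S$ and $\V\setminus S$.
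\end{proof}

\begin{lemma}\label{lem:mass}
Consider a maximizer as in Theorem~\ref{thm:sym}. Fix $A\subseteq\V$ and let $\delta(S)=\min\{|S\triangle A|,\ n-|S\triangle A|\}$. If $f$ and $f_0$ agree on all extreme sets, then
\[
\E_{S\sim P_f}\,\delta(S)\ge\E_{S\sim P_{f_0}}\,\delta(S)-2d .
\]
\end{lemma}

\begin{proof}
The function $\delta$ is invariant under complementation and changes by at most $1$ when one item is changed. For an integer $r\ge0$, let $h(T)=f(T)$ if $\delta(T)\le r+d$, and $h(T)=f_0(T)$ otherwise. By Lemma~\ref{lem:local}, we have $P_h(S)=P_f(S)$ if $\delta(S)\le r$, and $P_h(S)=P_{f_0}(S)$ if $\delta(S)>r+2d$. Since $P_h$ has total mass one,
\[
P_f[\delta\le r]+P_{f_0}[\delta>r+2d]\le1 .
\]
Hence $P_f[\delta>r]\ge P_{f_0}[\delta-2d>r]$, and summing over $r$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
We use the following fact~\cite{lovasz}: if $f_1$ and $f_2$ are submodular and $f_1-f_2$ is monotone, then $\min\{f_1,f_2\}$ is submodular. The arguments below apply equally to all positive multiples of $f$ and $f_0$, so the additive constant in the definition of the ratio plays no role.

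\medskip\noindent(a) Let $\nu=n/2$ and fix $A$ with $|A|=\nu$. For a set $T$, write $x=|T\cap A|$ and $y=|T\setminus A|$. Define
\[
f(T)=\min\big\{x(\nu-y)+\nu d,\ \ \nu|T|,\ \ \nu(n-|T|)\big\},\qquad f_0(T)=\nu\min\{|T|,\ n-|T|\}.
\]
The first term of $f$ is a directed cut function plus a constant, and its gains lie in $[-\nu,\nu]$. By the fact above, its minimum with $\nu|T|$ is submodular. This minimum again has gains in $[-\nu,\nu]$, so a second application shows that $f$ is submodular. Moreover $f\ge0$, $f(A)=\nu^2$, and $f=f_0$ on extreme sets.

Since the maximizer is order-free, $P_{f_0}$ is uniform on the sets of each given size. Given the size, $x-y$ has mean $0$ and variance $|S|(n-|S|)/(n-1)\le n$. Thus $\E|x-y|\le\sqrt n$ under $P_{f_0}$. Here $\delta=\nu-|x-y|$, so Lemma~\ref{lem:mass} gives $\E|x-y|\le\sqrt n+2d$ under $P_f$. Finally,
\[
x(\nu-y)\le\tfrac14(\nu+x-y)^2\le\tfrac14\nu^2+\tfrac34\nu|x-y|,
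\]
and therefore
\[
\E_{S\sim P_f}f(S)\le\tfrac14\nu^2+\tfrac34\nu(\sqrt n+2d)+\nu d=\Big(\frac14+\frac3{2\sqrt n}+\frac{5d}n\Big)f(A).
\]

\noindent(b) Fix $A$ with $|A|=k$, and define
\[
f(T)=\min\{|T\cap A|+d,\ |T|,\ k\},\qquad f_0(T)=\min\{|T|,\ k\}.
\]
The function $f$ is monotone, and two applications of the fact above show that it is submodular. It satisfies $f(A)=k$ and agrees with $f_0$ on extreme sets. The distribution $P_{f_0}$ is uniform on the sets of size $k$, so $\E|S\cap A|=k^2/n$ under $P_{f_0}$. Since $k\le n/4$, every such set has $\delta(S)=2k-2|S\cap A|$. Lemma~\ref{lem:mass} gives $\E|S\cap A|\le k^2/n+d$ under $P_f$. Hence
\[
\E_{S\sim P_f}f(S)\le\frac{k^2}n+2d=\Big(\frac kn+\frac{2d}k\Big)f(A).\qedhere
\]
\end{proof}

\end{document}
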